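# How large is the near-identity region of a deep ResNet?

Claude

*Autonomous unpublished manuscript*

## Abstract

Several guarantees for deep residual networks (ResNets) hold in a "near-identity region," where the residual branches have small Lipschitz constants $\rho_1,\dots,\rho_L$. We ask how small these constants have to be, and find the exact threshold. Let $\Omega=\sum_{l\ge2}\arcsin\rho_l$. If $\Omega<\pi/2$, then on linearly separable data every local minimum in the region has zero risk, whatever the depth, widths, activations and margin. If $\Omega>\pi/2$, there are separable datasets on which a ReLU ResNet has a local minimum in the region with error arbitrarily close to $1/2$. For the squared loss, we determine the exact worst-case risk of a local minimum in terms of the $\rho_l$ and the risk of linear regression. Finally, if ReLU blocks are measured by products of spectral norms, we show that the critical total budget tends to $2$ as the depth grows. The lower bounds hold in every dimension $d\ge6$, with all weights and biases trainable.

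## 1 Introduction

A ResNet [8] composes blocks $h\mapsto h+\Phi(h)$. It can represent every linear predictor, so one would like its local minima to do as well as linear predictors. Shamir [13] proved this for a single block, and Kawaguchi and Bengio [9] extended the result to vector outputs. For several blocks, Yun, Sra and Jadbabaie [15] require that the later blocks jointly read a proper subspace of their input space. Chen et al. [4] require that the features of the blocks be recoverable from the residual representation. Both conditions are suited to blocks whose total width is small compared with the dimension.

Related results concern shortcuts that go directly to the output. Liang et al. [11] show that such a shortcut, with a strictly increasing activation, gives zero training error at all local minima on separable data. Skip connections in shallow ReLU networks are studied in [5, 16].

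A third line of work restricts the size of the branches. Hardt and Ma [7] show that linear ResNets have no suboptimal critical points where all branches have norm less than $1$. Bartlett, Evans and Long [3] prove the analogous statement for nonlinear branches with Lipschitz constants less than $1$, with derivatives taken in function space. In parameter space, Yun et al. [15, Section 5.1] show that for a $\mu$-Lipschitz loss, a critical point exceeds the risk of the best linear predictor $\hat t$ by at most

$$\mu\,\|\hat t\|\,\Big(\prod_{l=1}^L(1+\rho_l)-1\Big)\,\mathbb E\|x\|. \tag{1}$$

These results suggest different meanings for "near the identity." The first two ask only that each $\rho_l$ be less than $1$. The bound (1) deteriorates gradually with $\sum_l\rho_l$, and can be vacuous for any fixed $\rho_l>0$ when the margin is small. *Does the near-identity region have a definite boundary, and how bad can a local minimum inside it be?*

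### 1.1 Summary of contributions

Section 3 gives two examples showing how later blocks distort a correction made in the first block. The subsequent sections show that this distortion determines the worst local minimum.

- **Upper bound (Section 4).** Every local minimum is as good as the best linear predictor whose outputs suffer an adversarial *relative* error $\kappa$. The constant $\kappa$ is explicit, and $\kappa<1$ exactly when $\sum_{l\ge2}\arcsin\rho_l<\pi/2$. Since such an error preserves signs, there are then no spurious local minima on separable data.
- **Matching lower bounds (Section 5).** For ReLU ResNets, the threshold $\pi/2$ cannot be raised. Our bound for the squared loss is tight for every depth $L\ge2$, every sequence $(\rho_l)$ and every noise level.
- **Spectral norms (Section 6).** For ReLU blocks with $\|V_l\|\|U_l\|\le\beta/(L-1)$, the threshold at large depth is $\beta=2$.

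## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$. We use the architecture of [15, Section 4], with $L\ge2$:

$$h_0=x,\qquad h_l=h_{l-1}+\Phi^l(h_{l-1}),\qquad f_\theta(x)=w^Th_L,$$

$$\Phi^1(h)=V_1\phi^1(h),\qquad \Phi^l(h)=V_l\phi^l(U_lh)\quad(l\ge2).$$

The maps $\phi^l$ are arbitrary and may have trainable parameters of their own. The vector $\theta$ collects all parameters. The **tail** of the network is the map $g:h_1\mapsto w^Th_L$.

A **ReLU ResNet** has $\Phi^l(h)=V_l\sigma(U_lh+b_l)+c_l$ for every $l$, where $\sigma(s)=\max\{s,0\}$. This is a special case, since $c_l$ can be treated as a column of $V_l$ multiplying a constant feature.

The risk is $\mathfrak R(\theta)=\mathbb E\,\ell(f_\theta(x);y)$, and $\mathfrak R_{\rm lin}=\inf_t\mathbb E\,\ell(t^Tx;y)$. We assume the following throughout.

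**Assumption 1.** The loss $\ell(p;y)$ is nonnegative, convex and differentiable in $p$, and $\mathfrak R$ is finite everywhere.

For labels $y=\pm1$, a **margin loss** is $\ell(p;y)=\varphi(yp)$, where $\varphi$ is convex, differentiable, strictly convex near $0$, and tends to $0$ at $+\infty$. The logistic and squared hinge losses are examples. The data are **separable** if $y\,t^Tx>0$ almost surely for some $t$.

## 3 Motivating examples

A small change of parameters can add any small linear function of $x$ to $h_1$ while leaving the tail unchanged, up to a change of basis (Appendix A). We can therefore add $\epsilon(t^Tx)v$ to $h_1$, where $t$ is a good linear predictor and $v$ is a direction of our choice. The examples show what may reach the output.

### 3.1 The tail can rescale a linear correction

Take $d=1$, $L=2$, $w=v=1$ and $\Phi^2(h)=\rho|h|$ with $\rho<1$. The output changes by $(1+\rho)\epsilon tx$ where $h_1>0$, and by $(1-\rho)\epsilon tx$ where $h_1<0$. So the correction arrives with relative error $\rho$. This matters for regression. It is harmless for separable classification, because every margin still increases.

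### 3.2 Invertible blocks can reverse a linear correction

Take $d=2$ and $w=e_1$. Let the tail consist of $n\ge3$ copies of the block with branch

$$\Phi(h)=\tau\big(|e_2^Th|-1,\ 1-|e_1^Th|\big),\qquad \tau=\tan\frac{\pi}{2n}.$$

This branch is $\tau$-Lipschitz with $\tau<1$, so each block is invertible. The block fixes the points $\pm(1,1)$, and its Jacobians there are scaled rotations through the opposite angles $\mp\pi/(2n)$. Hence

$$\nabla g(\pm(1,1))=\pm(1+\tau^2)^{n/2}e_2.$$

No direction $v$ increases the output at both points. The total Lipschitz constant $n\tau$ tends to $\pi/2$.

## 4 Local minima compete with distorted linear predictors

### 4.1 Problem setup

Given positive numbers $\rho=(\rho_1,\dots,\rho_L)$, let $\mathcal N(\rho)$ be the set of parameters for which each $\Phi^l$ is $\rho_l$-Lipschitz. We allow $\rho_1=\infty$. A *local minimum in* $\mathcal N(\rho)$ means an unconstrained local minimum of $\mathfrak R$ that lies in this set. Define

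$$\Omega=\sum_{l=2}^L\arcsin\rho_l,\qquad a=\min_{\zeta_l\in\mathbb C,\ |\zeta_l|\le\rho_l}\operatorname{Re}\prod_{l=2}^L(1+\zeta_l),\qquad b=\prod_{l=2}^L(1+\rho_l),$$

with $\arcsin\rho_l=\infty$ for $\rho_l>1$. When $\rho_l<1$, the argument of $1+\zeta_l$ ranges over $[-\arcsin\rho_l,\arcsin\rho_l]$. It follows that $a>0$ exactly when $\Omega<\pi/2$, and $a<0$ exactly when $\Omega>\pi/2$. Put

$$\kappa=\frac{b-\max\{a,0\}}{b+\max\{a,0\}},\qquad \gamma=\arcsin\kappa,\qquad \mathfrak R_\kappa(t)=\mathbb E\max_{|s-1|\le\kappa}\ell(s\,t^Tx;y).$$

### 4.2 Theorem statement and discussion

**Theorem 1.** *Every local minimum $\theta^*$ in $\mathcal N(\rho)$ satisfies*

$$\mathfrak R(\theta^*)\le\inf_t\mathfrak R_\kappa(t).$$

*Moreover, if $\Omega<\pi/2$, then at every $\theta\in\mathcal N(\rho)$ where $w\ne0$ and $\mathfrak R$ is differentiable,*

$$\mathfrak R(\theta)\le\mathfrak R_\kappa(t)+\Big(\|w\|+\frac{\|t\|\,\|\theta\|}{\|w\|}\Big)\|\nabla\mathfrak R(\theta)\|\qquad\text{for all }t.$$

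**Corollary 2.** *Let $\theta^*$ be a local minimum in $\mathcal N(\rho)$.*

1. *For a margin loss and separable data, $\Omega<\pi/2$ implies $\mathfrak R(\theta^*)=0$.*
2. *For the squared loss, if $\mathfrak R_{\rm lin}\le\sin^2\psi\cdot\mathbb Ey^2$ with $\psi\in[0,\pi/2)$, then*
$$\mathfrak R(\theta^*)\le\sin^2\big(\min\{\psi+\gamma,\pi/2\}\big)\,\mathbb Ey^2.$$
3. *For a $\mu$-Lipschitz loss and a best linear predictor $\hat t$, we have $\mathfrak R(\theta^*)\le\mathfrak R_{\rm lin}+\mu\kappa\,\mathbb E|\hat t^Tx|$.*

The proofs are in Appendix A. The first block plays no role, and the results cover nondifferentiable local minima. For the logistic loss, part 1 says that the region contains no local minimum at all. Part 2 says that the angle in $L^2$ between predictions and labels exceeds that of linear regression by at most $\gamma$. The ratio $(b-a)/(b+a)$ is familiar from the Kantorovich inequality.

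Part 3 sharpens (1) for local minima of this architecture. Indeed, $|\prod(1+\zeta_l)-1|\le b-1$ gives $a+b\ge2$, and hence $\kappa\le\min\{1,b-1\}$. Also, $\mathbb E|\hat t^Tx|$ can be arbitrarily smaller than $\|\hat t\|\,\mathbb E\|x\|$.

Products of complex disks are classical [6], and $a$ can be computed directly. In the rest of this section, sums and products run over $l\ge2$.

**Proposition 3.** *Suppose $\Omega<\pi/2$. If $\sum\rho_l\le1$, then $a=\prod(1-\rho_l)$, so that*

$$\kappa=\tanh\Big(\sum\operatorname{artanh}\rho_l\Big).$$

*Otherwise, the equation $\Theta=\sum\arcsin(\rho_l\sin\Theta)$ has a unique root in $(0,\pi/2)$, and*

$$a=\cos\Theta\,\prod\Big(\sqrt{1-\rho_l^2\sin^2\Theta}-\rho_l\cos\Theta\Big).$$

**Example.** Let $\rho_l=\beta/(L-1)$ and $L\to\infty$. For $\beta\le1$, we get $\kappa\to\tanh\beta$. For $1<\beta<\pi/2$, we get $b\to e^\beta$ and $a\to e^{-\beta\cos\Theta}\cos\Theta$, where $\Theta=\beta\sin\Theta>0$. The limit of $\kappa$ reaches $1$ at $\beta=\pi/2$.

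## 5 The bounds are tight for ReLU ResNets

Theorem 1 uses only one family of perturbations. A wide network has many others, and one might expect them to give a better guarantee. In the worst case they do not.

**Theorem 4.** *Let $d\ge6$, $L\ge2$, $\rho_1,\dots,\rho_L>0$, $\psi\in[0,\pi/2)$ and $\varepsilon>0$. The following hold for every ReLU ResNet whose blocks are sufficiently wide.*

1. *Suppose $\Omega>\pi/2$. For every margin loss, there are a finitely supported separable distribution and a local minimum in $\mathcal N(\rho)$ with risk at least $\varphi(0)-\varepsilon$ and classification error at least $1/2-\varepsilon$.*
2. *For the squared loss, there are a finitely supported distribution with $\mathbb Ey^2>0$ and $\mathfrak R_{\rm lin}\le\sin^2\psi\cdot\mathbb Ey^2$, and a local minimum $\theta^*$ in $\mathcal N(\rho)$, such that*
$$\mathfrak R(\theta^*)\ge\Big(\sin^2\big(\min\{\psi+\gamma,\pi/2\}\big)-\varepsilon\Big)\mathbb Ey^2.$$

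*At these local minima, no preactivation vanishes on the data.*

With exactly linear labels, the supremum of $\mathfrak R(\theta^*)/\mathbb Ey^2$ is therefore $\kappa^2$. With equal constants $\rho_l$, the classification threshold is $\sin\frac{\pi}{2(L-1)}$. For three blocks this is $1/\sqrt2$, so the condition $\rho_l<1$ of [3, 7] already fails to suffice in parameter space. The proof also shows that a nearby local minimum survives small changes of the inputs and their probabilities.

The proof is in Appendix B, and its idea is as follows. We place heavy data points in a hyperplane $H$, at zeros of the network. A linear predictor that vanishes on $H$ fits these points at no cost. The network, however, must preserve the bends of its zero set in order to keep fitting them. We arrange these bends so that only a rescaling and corrections like those of Section 3 remain available. A few light data points off $H$ then produce the worst-case distortion.

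## 6 The threshold for spectral norms

Lipschitz constants are often controlled through the upper bound $\|V_l\|\|U_l\|$. This is a stronger restriction, so it can have a larger threshold.

**Theorem 5.** *Consider ReLU ResNets, a margin loss, and the region where $\|V_l\|\|U_l\|\le\beta/(L-1)$ for all $l$.*

1. *If $\beta<2$ and $L\ge L_0(\beta)$, then on separable data every local minimum in the region has zero risk. Here $L_0$ does not depend on the dimension or the widths.*
2. *If $\beta>2$, $d\ge6$, $L\ge2$, and all widths are at least $4d+3$, then the conclusion of Theorem 4(1) holds in this region for every $\varepsilon>0$.*

The proof is in Appendix C. The gain comes from the identity $\sigma(s)=(s+|s|)/2$. Half of each branch is a linear map shared by all inputs. Consequently, a cone of gradients with half-angle $\vartheta$ opens at rate at most $(1+\sin2\vartheta)/2$, and reaching a half-space costs

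$$\int_0^{\pi/2}\frac{2\,d\vartheta}{1+\sin2\vartheta}=2.$$

## 7 Conclusion

For separable data, the near-identity region has a sharp boundary: $\pi/2$ for the sum of the arcsines of the Lipschitz constants, and $2$ for the spectral norm budget of a very deep ReLU network. For regression, the worst local minimum loses exactly the angle $\gamma$ to linear regression, up to a total of $\pi/2$.

We have not settled classification exactly at the thresholds, or tightness for $d\le5$. Our lower bounds use ill-conditioned data with very small margins, and they do not say whether training from a standard initialization reaches these minima.

## Appendix A. Proofs for Section 4

The path in the next lemma is a multi-block version of the descent direction in [13, Lemma 1].

**Lemma 6.** *Let $\theta$ be a local minimum, and let $g$ be its tail, computed with $e_1$ in place of $w$ if $w=0$. Suppose that for some $v\in\mathbb R^d$ and $\kappa'\in[0,1)$,*

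$$1-\kappa'\le\frac{g(h+sv)-g(h)}{s}\le1+\kappa'\qquad\text{for all }h\text{ and }s\ne0. \tag{2}$$

*Then $\mathfrak R(\theta)\le\mathfrak R_{\kappa'}(t)$ for every $t$.*

*Proof.* For small $\epsilon>0$, let $A=I+\epsilon vt^T$. Define $\theta_\epsilon$ by

$$V_l\to A^{-1}V_l\ \ (l\ge1),\qquad U_l\to U_lA\ \ (l\ge2),\qquad w\to\frac{A^Tw}{1+\epsilon}.$$

The new representations $h_l'$ satisfy

$$Ah_1'=h_1+\epsilon(t^Tx)v,\qquad Ah_l'=Ah_{l-1}'+\Phi^l(Ah_{l-1}')\quad(l\ge2).$$

By (2), $g(Ah_1')=g(h_1)+\epsilon m(x)$, where $m(x)$ lies between $(1-\kappa')t^Tx$ and $(1+\kappa')t^Tx$.

**Case 1: $w\ne0$.** Here $f_{\theta_\epsilon}=(f_\theta+\epsilon m)/(1+\epsilon)$, so convexity gives

$$\mathfrak R(\theta_\epsilon)\le\frac{\mathfrak R(\theta)+\epsilon\,\mathfrak R_{\kappa'}(t)}{1+\epsilon}. \tag{3}$$

The left side is at least $\mathfrak R(\theta)$ for small $\epsilon$, which proves the claim.

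**Case 2: $w=0$.** Now $\theta_\epsilon$ has the same risk as $\theta$, so it is also a local minimum for small $\epsilon$. Optimality in $w$ at these two points gives

$$\mathbb E[\ell'(0;y)h_L]=\mathbb E[\ell'(0;y)h_L']=0.$$

Differentiation under the expectation is justified by convexity and the finiteness of $\mathfrak R$. Since $\epsilon m=e_1^T(Ah_L'-h_L)$, we get $\mathbb E[\ell'(0;y)m(x)]=0$. By convexity, $\mathfrak R(\theta)=\mathbb E\,\ell(0;y)\le\mathbb E\,\ell(m(x);y)\le\mathfrak R_{\kappa'}(t)$. ∎

**Proof of Theorem 1.** The risk is convex in $w$, so a local minimum has risk at most $\mathbb E\,\ell(0;y)\le\mathfrak R_1(t)$. This settles the case $\kappa=1$.

Suppose $\Omega<\pi/2$. If $w=0$, use $e_1$ in its place, as in Lemma 6. Feed $h+sw$ and $h$ to the tail, and let $\Delta_l$ be the difference after block $l$. Then $\Delta_1=sw$ and $\|\Delta_l-\Delta_{l-1}\|\le\rho_l\|\Delta_{l-1}\|$.

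Let $r_l=\|\Delta_l\|/\|\Delta_{l-1}\|$, and let $\vartheta_l$ be the angle between these two vectors. Then $|r_le^{i\vartheta_l}-1|\le\rho_l$, so $\vartheta_l\le\arcsin\rho_l$. The angle between $\Delta_1$ and $\Delta_L$ is at most $\sum\vartheta_l<\pi/2$. Therefore

$$a\le\Big(\prod r_l\Big)\cos\Big(\sum\vartheta_l\Big)\le\frac{\Delta_1^T\Delta_L}{\|\Delta_1\|^2}=\frac{g(h+sw)-g(h)}{s\|w\|^2}\le b.$$

Thus (2) holds with $\kappa'=\kappa$ and $v=2w/((a+b)\|w\|^2)$, and Lemma 6 applies.

Inequality (3) does not use local minimality. Differentiating it at $\epsilon=0$ gives $\nabla\mathfrak R(\theta)^T\dot\theta\le\mathfrak R_\kappa(t)-\mathfrak R(\theta)$. The velocity satisfies $\|\dot\theta\|\le\|w\|+\|v\|\|t\|\|\theta\|$, and $\|v\|\le1/\|w\|$ because $a+b\ge2$. ∎

**Proof of Corollary 2.** For part 1, scale a separating vector $t$ to infinity. Since $\kappa<1$, bounded convergence gives $\mathfrak R_\kappa(t)\to0$. Part 3 is immediate.

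For part 2, normalize $\mathbb Ey^2=1$. We may assume that $\mathfrak R_{\rm lin}=\sin^2\psi$. We may also assume that $\psi+\gamma<\pi/2$, since otherwise $t=0$ suffices. Rescale the least squares predictor so that its $L^2$ norm is $\cos\psi-\sin\psi\tan\gamma$, which is positive. Then

$$\sqrt{\mathfrak R_\kappa(t)}\le\|y-t^Tx\|_{L^2}+\kappa\|t^Tx\|_{L^2}=\frac{\sin\psi}{\cos\gamma}+\sin\gamma\,(\cos\psi-\sin\psi\tan\gamma)=\sin(\psi+\gamma).\qquad∎$$

**Proof of Proposition 3.** At a minimizer, write $1+\zeta_l=r_le^{i\vartheta_l}$ and $\Theta=\sum\vartheta_l$. After conjugation, $\Theta\in[0,\pi/2)$. The objective is affine in each $\zeta_l$, so $\zeta_l=-\rho_le^{i(\vartheta_l-\Theta)}$. Equivalently,

$$\sin\vartheta_l=\rho_l\sin\Theta,\qquad r_l=\cos\vartheta_l-\rho_l\cos\Theta. \tag{4}$$

Hence $\Theta$ is a fixed point of $\Theta\mapsto\sum\arcsin(\rho_l\sin\Theta)$. This map is strictly concave on $[0,\pi/2]$, has slope $S=\sum\rho_l$ at $0$, and takes the value $\Omega<\pi/2$ at $\pi/2$. If $S\le1$, its only fixed point is $0$. If $S>1$, it has exactly one more.

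In the latter case, define $r_l$ and $\vartheta_l$ by (4) with a small $\epsilon$ in place of $\Theta$. This is feasible, and the objective equals

$$\Big(1+\tfrac12(S-S^2)\epsilon^2+o(\epsilon^2)\Big)\prod(1-\rho_l).$$

So the fixed point $0$ is not the minimizer. ∎

## Appendix B. Proof of Theorem 4

We first build a tail with prescribed gradients, then make the network rigid, and finally choose the data. The argument draws on sampling from a Fourier representation [2], on reading parameters from bent hyperplanes [12], and on viewing the outputs of a network as a variety or a manifold [1, 10].

### B.1 Tails with prescribed gradients

Let $z_j=je_2$ for $j=0,\dots,d$. A **template** consists of $w=e_1$ and ReLU blocks $2,\dots,L$ with the following properties:

- For all $l$ and $j$, no preactivation of block $l$ vanishes at $z_j$, we have $\Phi^l(z_j)=0$, and $I+\nabla\Phi^l(z_j)$ is invertible.
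- The vectors $\bar p_j=\nabla g(z_j)$ span $\mathbb R^d$.

These $d+1$ vectors satisfy a relation $\sum_j\bar\lambda_j\bar p_j=0$, unique up to scale.

The values of a branch at the $z_j$ can always be made zero by adding

$$v_0+\sum_{k=1}^dv_k\,\sigma(e_2^Th-k+\tfrac12). \tag{5}$$

The linear system for the $v_k$ is triangular, and gives $\|v_k\|=O(\max_j\|\Phi(z_j)\|)$.

**Lemma 7.** *Let $J_0,\dots,J_d$ be matrices of norm less than $\rho_l$. There is a ReLU branch $\Phi$ such that no preactivation vanishes at any $z_j$, $\Phi(z_j)=0$, and $\nabla\Phi(z_j)$ is as close to $J_j$ as desired. It can be chosen so that all branches with sufficiently close parameters are $\rho'$-Lipschitz, for some $\rho'<\rho_l$.*

*Proof.* Choose a smooth $\varrho$ with $|\varrho'|\le1$, $\varrho(r)=r$ near $0$, and $\varrho(r)=0$ for $r\ge1/3$. The map $B(h)=\varrho(\|h\|)h/\|h\|$ is smooth and $1$-Lipschitz. The summands of

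$$\Phi^*(h)=\sum_jJ_jB(h-z_j)$$

have disjoint supports. So $\Phi^*$ has the required values and Jacobians, and its Lipschitz constant is $\max_j\|J_j\|$.

Fourier inversion in polar coordinates gives $\Phi^*(h)=\mathbb E_u\Phi_u(u^Th)$, where $u$ is uniform on the sphere and

$$\Phi_u(s)=C_d\int_{\mathbb R}\widehat{\Phi^*}(ru)\,|r|^{d-1}e^{irs}\,dr\in\mathbb R^d.$$

We have $\Phi_u'(-\infty)=0$. Two integrations by parts give $\|\Phi_u''(s)\|\le C/(1+s^2)$, uniformly in $u$. Let $s$ be an independent standard Cauchy variable, and put $v=\pi(1+s^2)\Phi_u''(s)$, which is bounded. Then

$$\nabla\Phi^*(h)=\mathbb E\big[vu^T\mathbf 1\{u^Th>s\}\big].$$

Take $m$ independent copies, and set $\Phi_m(h)=c+\frac1m\sum_iv_i\sigma(u_i^Th-s_i)$, with $c$ chosen so that $\Phi_m(0)=0$. Half-spaces form a VC class, so the law of large numbers holds uniformly over their indicators multiplied by a fixed bounded function [14]. Thus, almost surely,

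$$\frac1m\sum_iv_iu_i^T\mathbf 1\{u_i^Th>s_i\}\to\nabla\Phi^*(h)\quad\text{uniformly on }\mathbb R^d.$$

In particular $\Phi_m(z_j)\to0$. Almost surely, no preactivation vanishes at a $z_j$, and any $d+1$ of the vectors $(u_i,-s_i)$ are linearly independent.

Fix $m$. Consider any sequence of parameters converging to those of $\Phi_m$, and any points $h_n$. Along a subsequence, $(h_n,1)/\|(h_n,1)\|$ converges to a unit vector, which is orthogonal to at most $d$ of the $(u_i,-s_i)$. So the perturbed and original activation patterns at $h_n$ eventually differ in at most $d$ neurons. Sufficiently small perturbations therefore have Lipschitz constant at most $\max_j\|J_j\|+o(1)$, as $m\to\infty$. Take $m$ large and apply the correction (5). ∎

The set

$$K=\Big\{\prod_{l\ge2}(1+\zeta_l):\ |\zeta_l|<\rho_l,\ \zeta_l\ne-1\Big\}$$

is open and connected, and its real parts fill $(a,b)$. Given $a'\in(a,b)$ and $b'\in(1,b)$, choose $a'+ir=\prod(1+\zeta_l)\in K$ with $r\ne0$.

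Let $n_1,\dots,n_d$ be unit vectors that span $e_1^\perp$ and sum to zero. For $j\ge1$, let $J_{l,j}^T$ act as multiplication by $\zeta_l$ on the plane with basis $(e_1,n_j)$, and as zero on its orthogonal complement. Let $J_{l,0}=s_lI$, where $0<s_l<\rho_l$ and $\prod(1+s_l)=b'$. Applying Lemma 7 to each block gives a template for which, to any desired accuracy,

$$\bar p_0\approx b'e_1,\quad \bar\lambda_0\approx-\frac{a'}{b'},\qquad\qquad \bar p_j\approx a'e_1+rn_j,\quad \bar\lambda_j\approx\frac1d\quad(j\ge1). \tag{6}$$

### B.2 Making the network rigid

Fix any template. Let $\bar M_j$ be the Jacobian at $z_j$ of the composition of blocks $2,\dots,L-1$, with $\bar M_j=I$ if $L=2$. Choose $\nu,u,u_1,u_2\in e_2^\perp$ such that $\nu^Te_1=1$ and, for every $j$,

$$\bar p_j,\ \nu,\ u,\ \bar M_j^Tu_1,\ \bar M_j^Tu_2\quad\text{are linearly independent.} \tag{7}$$

This is possible because $\dim e_2^\perp\ge5$, so each successive choice only has to avoid finitely many proper subspaces. Let $H=\nu^\perp$, and let $\Pi$ be the matrix with rows $u_1^T,u_2^T$. Let

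$$\{y\in\mathbb R^2:\ m_k^Ty\le1,\ k=0,\dots,d\}$$

be a regular polygon, with sides indexed cyclically modulo $d+1$.

For small $\delta,\tau>0$, define a network $\bar\theta$ by adding three kinds of neurons to the template:

- a **fold** $\delta\nu\,\sigma(\delta u^Tx)$, which forms the first branch;
- $d+1$ **probes** $\delta e_1\sigma\big(\delta(m_k^T\Pi h-\tau)\big)$ in the last branch;
- **padding** neurons with zero weights and bias $1$, to reach the prescribed widths.

For the templates (6) and small $\delta$, a whole neighborhood of $\bar\theta$ lies in $\mathcal N(\rho)$.

For $i\in\{0,1\}$, *pattern $(i,j)$* has the fold off if $i=0$ and on if $i=1$, the padding on, and the template neurons as they are at $z_j$. Freezing this pattern defines the following affine maps, whose coefficients are polynomials in $\theta$:

- the first block $X_i^\theta$, with linear part $A_i^\theta$;
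- the composition $Y_j^\theta$ of blocks $2,\dots,L-1$, with linear part $M_j^\theta$;
- the tail $g_j^\theta$ with all probes off, with gradient $p_j^\theta$.

Let $\chi_k^\theta(h)$ be the preactivation of probe $k$, multiplied by the inner product of $w$ with the probe's output weight. This factor is positive near $\bar\theta$. Set

$$F_{ij}^\theta=g_j^\theta\circ X_i^\theta,\qquad G_{ijk}^\theta=\chi_k^\theta\circ Y_j^\theta\circ X_i^\theta,\qquad q_{ij}^\theta=(p_j^\theta)^TA_i^\theta e_1.$$

Let $\Psi(\theta)$ be the list of all the affine functions $F_{ij}^\theta$ and $G_{ijk}^\theta$.

Call an input **regular of type $(i,j,S)$** if no preactivation vanishes there, its pattern is $(i,j)$, and $S$ is the set of active probes. For all nearby inputs and parameters, we then have

$$f_\theta=F_{ij}^\theta+\sum_{k\in S}G_{ijk}^\theta. \tag{8}$$

For small $\tau$, the network $\bar\theta$ has the following points in $H$.

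- **Centers.** For each $(i,j)$, there is a regular point $\xi_{ij}$ of type $(i,j,\emptyset)$ at which $F_{ij}$ vanishes. The function $F_{ij}$ is nonconstant on $H$.
- **Corners.** For each $(i,j,k)$, there is a common zero of $F_{ij}$, $G_{ijk}$ and $G_{ij,k+1}$, whose linear parts are independent on $H$. At this point the pattern is $(i,j)$, the remaining probes are off, and only probes $k$ and $k+1$ have zero preactivation.

To see this, note that $A_i=I+i\delta^2\nu u^T$ fixes $z_j\in H$, and that $\Pi z_j=0$ and $g(z_j)=0$. Since $A_i^T$ changes a vector only by a multiple of $u$, (7) implies that

$$H\ni y\mapsto\big(u^Ty,\ \bar p_j^TA_iy,\ \Pi\bar M_jA_iy\big)\in\mathbb R^4$$

is onto. Choose $y=O(\tau)$ with image $\tau(2i-1,0,y')$, where $y'$ is the center or a vertex of the polygon. Then $z_j+y$ is the required point.

By the independence of the linear parts, centers and corners persist, slightly moved, under small changes of the parameters. We can therefore choose $\theta^0$, arbitrarily close to $\bar\theta$, that has centers and corners and also satisfies:

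- **(G1)** The derivative of $\Psi$ has its maximal rank at $\theta^0$.
- **(G2)** The functions $\chi_0,\dots,\chi_d$ form a basis of the affine functions on $\mathbb R^d$.
- **(G3)** $A_0H+A_1H=\mathbb R^d$, the matrix $M_0$ is invertible, and the $p_j$ span $\mathbb R^d$.

Indeed, (G1) and (G2) fail only on the zero set of a nonzero polynomial, and (G3) holds at $\bar\theta$. All three conditions are open. From now on, symbols without a superscript refer to $\theta^0$. Let $\sum_j\lambda_jp_j=0$ be the relation close to $\bar\lambda$. By taking $\delta$ small and $\theta^0$ close to $\bar\theta$, we can make $q_{ij}$ as close to $e_1^T\bar p_j$ as we wish.

**Lemma 8.** *There is a finite set $Z\subset H$ of regular zeros of $f_{\theta^0}$ with the following property. If $\theta$ is close to $\theta^0$ and $f_\theta$ vanishes on $Z$, then:*

1. *there is a single number $\mu$ such that $F_{ij}^\theta=\mu F_{ij}$ and $G_{ijk}^\theta=\mu G_{ijk}$ on $H$, for all $i,j,k$;*
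2. *$q^\theta$ lies in the subspace $\Lambda=\{q':\sum_j\lambda_jq'_{ij}=0\text{ for }i=0,1\}$;*
3. *if $\mu=1$ and $q^\theta=q$, then $\Psi(\theta)=\Psi(\theta^0)$.*

*Proof.* **Step 1: one scale for each pattern.** Fix a corner $(i,j,k)$. For $S\subseteq\{k,k+1\}$, let $E_S^\theta$ be the restriction to $H$ of the right side of (8). Near the corner, the regular points of type $(i,j,S)$ include a nonempty relatively open part of the hyperplane $\{E_S=0\}$ of $H$. Put $d-1$ affinely independent points of this part into $Z$. Do this for every corner and every $S$.

If $f_\theta$ vanishes on $Z$, then $E_S^\theta=\mu_SE_S$ for some numbers $\mu_S$. The identity $\sum_S(-1)^{|S|}E_S^\theta=0$ becomes

$$\sum_S(-1)^{|S|}\mu_SE_S=0.$$

Comparing the coefficients of the independent functions $G_{ijk}$, $G_{ij,k+1}$ and $F_{ij}$ shows that the four $\mu_S$ are equal. The function $E_\emptyset=F_{ij}|_H$ does not depend on $k$. So there is a number $\mu_{ij}$ with $F_{ij}^\theta=\mu_{ij}F_{ij}$ and $G_{ijk}^\theta=\mu_{ij}G_{ijk}$ on $H$, for all $k$.

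**Step 2: the scales agree.** By (G2), there are coefficients $c_k$ with $\sum_kc_k\chi_k^\theta\equiv1$. Let $\Gamma=\sum_kc_k\chi_k$. Composing the first identity with $Y_j^\theta\circ X_i^\theta$ and using Step 1 gives

$$\mu_{ij}\,\Gamma\circ Y_j\circ X_i\equiv1\quad\text{on }H.$$

Thus the linear part of $\Gamma$ vanishes on $M_0A_0H+M_0A_1H$, which is $\mathbb R^d$ by (G3). Hence $\Gamma$ is constant and all the $\mu_{ij}$ are equal. This proves part 1.

**Step 3: the direction transverse to $H$.** Let $r^\theta$ be the gradient of any of the maps $g_j^\theta$ or $\chi_k^\theta\circ Y_j^\theta$. By part 1,

$$(r^\theta)^TA_i^\theta y=\mu\,r^TA_iy\qquad(y\in H,\ i=0,1).$$

For each $i$, use (G3) to write $A_i^\theta e_1=A_0^\theta y_0+A_1^\theta y_1$ with $y_0,y_1\in H$. Put $\alpha_i=\mu(A_0y_0+A_1y_1)$. Then

$$(r^\theta)^TA_i^\theta e_1=r^T\alpha_i$$

for all these maps at once. In particular $q_{ij}^\theta=p_j^T\alpha_i$, which proves part 2.

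If $q^\theta=q$, then $\alpha_i=A_ie_1$, because the $p_j$ span. So each function in $\Psi(\theta)$ has the same derivative along $e_1$ as its counterpart in $\Psi(\theta^0)$. If also $\mu=1$, the two agree on $H$, and hence everywhere. ∎

### B.3 From rigidity to a local minimum

A *dataset* is a finite list of examples with positive weights, and its loss is the weighted sum of their losses. Normalizing the weights gives a distribution with the same local minima.

**Lemma 9.** *Let $D_1,D_2$ be datasets whose inputs are regular for $\theta^0$, with losses $R_1,R_2$. Suppose that every $\theta$ near $\theta^0$ satisfies:*

- *$R_1(\theta)\ge R_1(\theta^0)$;*
- *if $R_1(\theta)=R_1(\theta^0)$ and $R_2(\theta)\le R_2(\theta^0)$, then $\Psi(\theta)=\Psi(\theta^0)$.*

*Then, for every neighborhood $N$ of $\theta^0$ and all sufficiently small $\eta>0$, the loss $R_1+\eta R_2$ has a local minimum in $N$. For each such $\eta$, this remains true after sufficiently small changes of the inputs and weights.*

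*Proof.* By (G1) and the constant rank theorem, we can shrink $N$ to an open set for which $\mathcal M=\Psi(N)$ is an embedded submanifold. We may assume that the hypotheses hold on $N$, and that (8) holds on $N$ for all inputs near the data. Then $R_1$ and $R_2$ can be viewed as continuous functions on $\mathcal M$.

Let $m^0=\Psi(\theta^0)$. Choose a closed ball around $m^0$ whose intersection $C$ with $\mathcal M$ is compact. Let $\Sigma$ be the part of $C$ on the boundary sphere. We claim that for small $\eta$,

$$(R_1+\eta R_2)(m)>(R_1+\eta R_2)(m^0)\qquad\text{for all }m\in\Sigma. \tag{9}$$

Otherwise there are violating points $m_\eta\in\Sigma$ with $\eta\to0$. The first hypothesis gives $R_2(m_\eta)\le R_2(m^0)$. A limit point $m\in\Sigma$ then satisfies $R_1(m)=R_1(m^0)$ and $R_2(m)\le R_2(m^0)$, contradicting the second hypothesis.

By compactness, (9) survives small changes of the data. So the minimum of the loss over $C$ is attained inside the open ball, and is a local minimum on $\mathcal M$. Since $\Psi$ is continuous, any preimage in $N$ is a local minimum in parameter space. ∎

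### B.4 Classification

If $\Omega>\pi/2$, then $a<0$. Take $a'<0$ in (6), so that all $\lambda_j$ are positive. The following argument works for any template whose relation has positive coefficients.

Fix a small $s>0$ and a large $W$. Choose $\xi_*\in H$ with $\xi_*=\xi_{00}+O(s)$ and $F_{00}(\xi_*)=s$. Note that $\varphi'<0$ near $0$. Define two datasets:

- $D_1$ contains each point of $Z$ twice, with labels $\pm1$ and weight $1$. It also contains $\xi_*$ twice, with labels $\pm1$ and weights $W/|\varphi'(\pm s)|$.
- $D_2$ contains the points $\xi_{ij}+se_1$, with label $+1$ and weights $\omega_{ij}=\lambda_j/|\varphi'(sq_{ij})|$.

All these inputs are regular for small $s$. The loss of a pair in $D_1$ is uniquely minimized by the output $0$ for points of $Z$, and by the output $s$ for $\xi_*$. So $\theta^0$ minimizes $R_1$. By Lemma 8, every nearby minimizer has $\mu=1$ and $q^\theta\in\Lambda$, and therefore

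$$R_2(\theta)=\sum_{i,j}\omega_{ij}\varphi(sq_{ij}^\theta).$$

This is a convex function of $q^\theta$, strictly convex near $q$. Its gradient at $q$ is $(-s\lambda_j)_{ij}$, which is orthogonal to $\Lambda$. Hence $q$ is its unique minimizer on $\Lambda$. By Lemma 8(3), the hypotheses of Lemma 9 hold.

Apply Lemma 9, and move each example $(\xi,y)$ of $D_1$ to $(\xi+\epsilon ye_1,y)$ for a sufficiently small $\epsilon>0$. All examples now satisfy $y\,\nu^Tx>0$, so the data are separable, and a local minimum remains near $\theta^0$.

At this minimum, the outputs on the two examples that came from $\xi_*$ are close to $s$. For $s$ small and $W$ large, each of these examples has probability close to $1/2$. One of them is misclassified, and both have loss close to $\varphi(0)$. This proves part 1.

### B.5 Regression

Choose $\gamma_0>0$ slightly less than $\min\{\gamma,\pi/2-\psi\}$. Since $\sin\gamma_0<\kappa$, we can take $a'>\max\{a,0\}$ and $b'<b$ in (6) with

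$$\frac{b'-a'}{b'+a'}=\sin\gamma_0.$$

Let $\bar q=(a'+b')/2$ and $\omega_{ij}=\lambda_j/(\bar q-q_{ij})$. These weights are positive by (6). Give $\mathbb R^{2(d+1)}$ the inner product weighted by $\omega$, and let $\mathbf 1$ be the all-ones vector.

By the choice of $\omega$, the vector $\bar q\mathbf 1-q$ is orthogonal to $\Lambda$, and in particular to $q$. So the angle $\gamma'$ between $q$ and $\mathbf 1$ satisfies

$$\sin\gamma'=\frac{\|\bar q\mathbf 1-q\|_\omega}{\|\bar q\mathbf 1\|_\omega}.$$

Every ratio $|\bar q-q_{ij}|/\bar q$ can be made arbitrarily close to $\sin\gamma_0$. We may therefore assume that $\gamma'$ is close to $\gamma_0$ and that $\psi+\gamma'<\pi/2$. Define

$$\upsilon=q+\frac{\tan(\psi+\gamma')}{\tan\gamma'}\,(\bar q\mathbf 1-q).$$

The projection of $\upsilon$ onto $\Lambda$ is $q$. Its angle with $q$ is $\psi+\gamma'$, and its angle with $\mathbf 1$ is $\psi$. Let $c\mathbf 1$ be its projection onto the span of $\mathbf 1$.

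Since $q_{00}\ne q_{01}$, there is an index $j_*$ with $q_{0j_*}\ne c$. For small $s>0$, choose $\xi_*\in H$ with $\xi_*=\xi_{0j_*}+O(s)$ and $F_{0j_*}(\xi_*)=s(c-q_{0j_*})$. Define two datasets:

- $D_1$ contains the points of $Z$, with label $0$ and weight $1$.
- $D_2$ contains the points $\xi_{ij}+se_1$, with labels $s\upsilon_{ij}$ and weights $\omega_{ij}$. It also contains $\xi_*+se_1$, with label $sc$ and a small weight $\omega_*$.

We have $R_1(\theta^0)=0$. If $\theta$ is near $\theta^0$ and $R_1(\theta)=0$, then Lemma 8 gives $q^\theta\in\Lambda$ and

$$s^{-2}R_2(\theta)=\|q^\theta-\upsilon\|_\omega^2+\omega_*\big(\mu(c-q_{0j_*})+q_{0j_*}^\theta-c\big)^2.$$

The unique minimizer of this expression is $q^\theta=q$, $\mu=1$. By Lemmas 8(3) and 9, $R_1+\eta R_2$ has a local minimum $\theta^*$ as close to $\theta^0$ as we wish.

It remains to compare three losses on the combined dataset.

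- The zero predictor has loss $\eta s^2(\|\upsilon\|_\omega^2+\omega_*c^2)$.
- The linear predictor $c\,\nu^Tx$ fits $D_1$ and the last example exactly. Its loss is $\eta s^2\|\upsilon\|_\omega^2\sin^2\psi$.
- The loss at $\theta^*$ is at least $\eta R_2(\theta^*)$, and $R_2(\theta^*)$ is arbitrarily close to $R_2(\theta^0)=s^2\|\upsilon\|_\omega^2\sin^2(\psi+\gamma')$.

Taking $\omega_*$ small and normalizing the weights proves part 2. ∎

## Appendix C. Proof of Theorem 5

**Part 1.** Let $\rho=\beta/(L-1)$, and assume $\rho\le1/3$. If $w=0$, use $e_1$ in its place. Difference quotients of $\sigma$ lie in $[0,1]$. Hence $g(h+sv)-g(h)=s\,p^Tv$ for some $p$ in the compact set

$$P=\big\{(I+V_2D_2U_2)^T\cdots(I+V_LD_LU_L)^Tw:\ D_l\text{ diagonal with entries in }[0,1]\big\}.$$

It suffices to find $e$ with $e^Tp>0$ on $P$. A multiple of $e$ then satisfies (2) with some $\kappa'<1$, and we conclude as in Corollary 2(1).

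We follow a circular cone through the factors. Each factor maps $p$ to $p'=p+Bp+r$, where

$$B=\tfrac12(V_lU_l)^T,\qquad r=U_l^T(D_l-\tfrac12I)V_l^Tp.$$

Here $\|B\|\le\rho/2$ and $\|r\|\le\rho\|p\|/2$, and $B$ does not depend on $D_l$.

Suppose all current vectors satisfy $e^Tp\ge c_0\|p\|$, where $\|e\|=1$ and $0<c_0<1$. Let $k$ be the projection of $c_0^2Be-(1-c_0^2)B^Te$ onto $e^\perp$, and let $e'=(e+k)/\|e+k\|$.

Normalize a current vector as $p=ce+s\omega$, where $\omega\perp e$ is a unit vector, $c\ge c_0$ and $s=\sqrt{1-c^2}$. Put $n=-se+c\omega$, so that $e-cp=-sn$. Expanding, with absolute constants,

$$\frac{e'^Tp'}{\|p'\|}=c+s\big(k^T\omega-n^TBp-n^Tr\big)+O(\rho^2).$$

By the choice of $k$,

$$k^T\omega-n^TBp=(c_0^2-c^2)\,\omega^T(B+B^T)e-sc\,(\omega^TB\omega-e^TBe).$$

Writing $Q(c)=\frac12\sqrt{1-c^2}+c(1-c^2)$, we obtain

$$\frac{e'^Tp'}{\|p'\|}\ge c-\rho\big(Q(c)+c^2-c_0^2\big)-C\rho^2\ge c_0-\rho Q(c_0)-C\rho^2. \tag{10}$$

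The second inequality holds because $Q'\le1$ and $\rho\le1/3$, so the middle expression is nondecreasing in $c$.

Let $T(c)=\int_0^cdx/Q(x)$. The substitution $x=\cos\vartheta$ gives $T(1)=2$. Choose $c_*<1$ with $T(c_*)>\beta$, and start from $e=w/\|w\|$ and $c_0=c_*$. The function $Q$ is smooth and positive on $[-1/4,c_*]$. So each step (10) lowers $T(c_0)$ by $\rho+O_\beta(\rho^2)$, and all $L-1$ steps together lower it by $\beta+O_\beta(1/L)$. For large $L$ this is less than $T(c_*)$. Thus $c_0$ stays positive, and the final axis is the required $e$.

**Part 2.** We construct a template whose relation has positive coefficients. Fix $\beta'\in(2,\beta)$, and put $\rho=\beta'/(L-1)$ and $r_\pm=(e_1\pm e_2)/\sqrt2$. For a small $\epsilon>0$, give each block $l\ge2$ the branch

$$-\rho\,r_-\,\sigma\big(r_+^T(h-z_d)+\epsilon\big)-\rho\,r_+\,\sigma\big(r_-^T(h-z_0)+\epsilon\big).$$

Its product of spectral norms is $\rho$. Among the $z_j$, the first neuron is active only at $z_d$ and the second only at $z_0$. The Jacobians of the branch at these points are the nilpotent matrices $-\rho r_-r_+^T$ and $-\rho r_+r_-^T$.

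Let $n_1,\dots,n_{d-1}$ span $\{e_1,e_2\}^\perp$ and sum to zero, and set $n_0=n_d=0$. Add to the last branch the $2d$ neurons

$$\epsilon'e_1\sum_{k=1}^d\Big[\sigma\big((e_2+n_k-n_{k-1})^Th-k+\tfrac12\big)-\sigma\big(e_2^Th-k+\tfrac12\big)\Big].$$

At $z_j$, this sum vanishes and has Jacobian $\epsilon'e_1n_j^T$. Applying the transposed Jacobians of the blocks at $z_j$ to $e_1$ gives

$$\bar p_0=\big(1-\tfrac{\beta'}2\big)e_1+\tfrac{\beta'}2e_2,\qquad \bar p_d=\big(1-\tfrac{\beta'}2\big)e_1-\tfrac{\beta'}2e_2,\qquad \bar p_j=e_1+\epsilon'n_j\quad(0<j<d).$$

These vectors span $\mathbb R^d$, and they satisfy

$$\bar p_0+\bar p_d+\frac{\beta'-2}{d-1}\sum_{j=1}^{d-1}\bar p_j=0.$$

The values of the branches at the $z_j$ are $O(\epsilon)$. Remove them using (5). If $\epsilon$ is small enough given $\epsilon'$, the result is a template whose relation still has positive coefficients.

By the homogeneity of $\sigma$, the neurons added above can be rescaled so that their input and output weights are both small. The fold and the probes already have this form. So for small $\epsilon'$, $\epsilon$ and $\delta$, a neighborhood of the network $\bar\theta$ of Appendix B.2 satisfies $\|V_l\|\|U_l\|<\beta/(L-1)$ for all $l$. Before padding, each block has at most $2+2d+d+(d+1)=4d+3$ neurons. Appendix B.4 now supplies the separable dataset and the local minimum. ∎
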